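# Iterative Pre-Conditioning with One Gradient per Agent per Round: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares problems in $n$ unknowns whose data are divided among $m$ agents. Chakrabarti, Gupta and Chopra showed that iterative pre-conditioning eventually has a smaller error bound than distributed gradient-descent (DGD). Their switching time is not explicit, and one of their iterations costs as much as $n+1$ iterations of DGD.

We give a randomized method in which each agent returns only one local gradient per round, as in DGD. It attains any prescribed linear rate after $\tilde O\big((n+\sum_i\tau_i^3)^{1/3}\big)$ rounds, where $\tau_i$ is the leverage of agent $i$. The condition number enters only through logarithms. For balanced data and $m\le n$, the switching time is $\tilde O(n/m^{2/3})$. We also prove a lower bound that matches up to logarithms, for every leverage profile with $m\le n$. In fewer rounds, no server can reliably find a pre-conditioner that improves the rate of DGD by even a fixed small amount.

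## I. INTRODUCTION

A server is connected to $m$ agents in a synchronous network. Agent $i$ owns a matrix $A^i\in\mathbb R^{n_i\times n}$ and a vector $b^i\in\mathbb R^{n_i}$. The server seeks the solution $x^*$ of
$$\operatorname*{minimize}_{x\in\mathbb R^n}\ \sum_{i=1}^m\tfrac12\|A^ix-b^i\|^2. \tag{1}$$
Let $A$ be the vertical stack of the $A^i$. Write $H_i=(A^i)^TA^i$ and $H=A^TA=\sum_iH_i$.

In one **round**, the server sends a point $x^i$ to each agent $i$, and the agent replies with its local gradient
$$g^i(x^i)=(A^i)^T(A^ix^i-b^i).$$
Different agents may receive different points. The agents do nothing else. Since $H_iv=g^i(x(0)+v)-g^i(x(0))$, every round after the first can supply one product with each $H_i$. Arithmetic is exact throughout.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The letter $C$ denotes absolute constants, and $\tilde O,\tilde\Omega$ hide logarithmic factors.

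### A. Convergence of DGD

DGD sends the same estimate $x(t)$ to all agents and sets $x(t+1)=x(t)-\delta\sum_ig^i(x(t))$. Let $\lambda$ and $\gamma$ be the largest and smallest eigenvalues of $H$, and let $\kappa=\lambda/\gamma$. The best step-size gives
$$\|x(t)-x^*\|\le\rho_{GD}^{\,t}\|x(0)-x^*\|,\qquad \rho_{GD}=\frac{\kappa-1}{\kappa+1}. \tag{2}$$

Momentum and conjugate gradients replace $\kappa$ by $\sqrt\kappa$. Braverman et al. [3] showed that $\tilde\Omega(n)$ products with $H$ are needed for inverse-polynomial accuracy, already for $\kappa=O(n^2)$. Taking $H_i=H/m$ shows that every method which sends a common point to all agents needs $\tilde\Omega(n)$ rounds for this accuracy, however large $m$ is.

### B. Pre-Conditioning of DGD

With a pre-conditioner $K\in\mathbb R^{n\times n}$, which absorbs the step-size, the update becomes
$$x(t+1)=x(t)-K\sum_{i=1}^m g^i(x(t)). \tag{3}$$
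The worst-case factor by which (3) multiplies $\|A(x-x^*)\|$ is
$$r(K):=\|I-H^{1/2}KH^{1/2}\|.$$

Chakrabarti, Gupta and Chopra [1] update $K$ along with $x$, so that it approaches a multiple of $(H+\beta I)^{-1}$. Their main theorem states that the resulting error bound is below (2) after some finite time $t_{sw}$. In [2] they obtain superlinear convergence. In both papers each agent computes and transmits $n+1$ vectors per iteration. One iteration therefore amounts to $n+1$ rounds, which is enough to read off $H$.

Quasi-Newton methods [4], including incremental and distributed versions [5], [6], use few vectors per pass over the agents. Their superlinear guarantees take effect after at least order $n$ passes. The method of Dong et al. [7] needs no bound on the condition number, but uses $\tilde O(mn)$ local gradients on dense data.

The closest results change what the agents send. If agents return random combinations of their rows, sketching gives a pre-conditioner at a cost governed by block leverage scores; see Ghadiri et al. [8] and the block-diagonal sketches of [9]. With such messages $\tilde O(1+\max_i\tau_i)$ rounds suffice, as Lemma 1 below also shows. Our lower bound shows that local gradients are polynomially weaker.

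### C. Summary of Our Contributions

Define the **leverage** of agent $i$, and the quantity $\Lambda$, by
$$\tau_i=\operatorname{tr}(H^{-1}H_i),\qquad \Lambda=\Big(n+\sum_{i=1}^m\tau_i^3\Big)^{1/3}.$$
The leverages sum to $n$. We call the data *balanced* if $\max_i\tau_i=O(n/m)$. Every row has leverage at most one. So, by Chernoff's bound, assigning the rows of any $A$ to agents at random gives $\max_i\tau_i=O(n/m+\log m)$ with high probability.

1. **An explicit switching time at the agent cost of DGD (Theorem 1).** For any fixed $\rho\in(0,1)$, our method has relative error at most $\rho^t$ for all rounds $t>t_{sw}=\tilde O(\Lambda)$. It needs no eigenvalues or leverages as input. For balanced data and $m\le n$, the switching time is shorter than a single iteration of [1], [2] by a factor $m^{2/3}$, up to logarithms.

2. **A matching lower bound (Theorem 2).** For every leverage profile, $\tilde\Omega((\sum_i\tau_i^3)^{1/3})$ rounds are necessary to find a pre-conditioner that improves on DGD. This holds for arbitrary adaptive randomized servers.

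3. **Any number of agents (Propositions 2 and 3).** For balanced data and $n\le m\le n^2$, the optimal number of rounds for pre-conditioning is $(n^2/m)^{1/3}$, up to logarithms.

The algorithm combines several known devices: Nyström approximation [10], deflation before sampling [11], polynomial sampling of Gaussian vectors [12], and a chain of decreasing regularizations [13]. A cube root also arises from balancing block size against polynomial degree in low-rank approximation [14].

The lower bound uses Gaussian conditioning as in [15]. It also uses the idea, from finite-precision Lanczos theory [16], [17], that a polynomial must be controlled on small neighbourhoods of the eigenvalues. Its main new ingredient is the determinant argument of Lemma 4.

## II. PROPOSED ALGORITHM

The server maintains a matrix $P\succeq H$ and improves it in stages. Each stage estimates $H$ to within $\pm\eta P$. The large eigenvalues of each agent are learned explicitly. The rest of its matrix is estimated from Gaussian samples, which the server produces by applying a polynomial.

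We use the following notation.

- For $B\succeq0$ and a matrix $\Omega$, the Nyström approximation is $B\langle\Omega\rangle=B\Omega(\Omega^TB\Omega)^+\Omega^TB$.
- $\mathcal T_d$ is the Chebyshev polynomial of degree $d$. For even $d\ge2$, let
$$f_d(x)=x-\frac{1-\mathcal T_d(1-2x)}{2d^2}.$$
- $\varphi_d,\psi_d$ are real polynomials of degree at most $d/2$ with $f_d=\varphi_d^2+\psi_d^2$. They exist by Lemma 3.
- For a target rate $\rho\in(0,1)$ and a failure probability $p\in(0,1)$, let
$$\eta=\rho/12,\qquad \ell_k=\lceil\ln(20mn(k+1)^2/p)\rceil.$$

**Stage$(P,\ell)$.** Put $B_i=P^{-1/2}H_iP^{-1/2}$. One round gives one product with every $B_i$. The steps below run in parallel over the agents. All test vectors are fresh standard Gaussians.

1. *Measure.* Let $u_i$ be twice the average of $v^TB_iv$ over $64\ell$ test vectors $v$. Skip agents with $u_i=0$. Put $s_i=\lceil64\ell u_i/\eta^2\rceil$. Let $T$ be the least integer such that
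$$T\ge\max_is_i,\qquad T^3\ge\frac{128\ell}{\eta}\sum_iu_is_i^2. \tag{4}$$
Put $\mu_i=64\ell u_i/T$ and $d_i=2\lceil T/(2s_i)\rceil$.

2. *Deflate.* Form $L_i=B_i\langle\Omega_i\rangle$, where $\Omega_i$ consists of $T$ test vectors. Put $R_i=B_i-L_i$. A product with $R_i$ now costs one round.

3. *Sample.* For $j=1,\dots,s_i$, compute
$$y_{ij}=\sqrt{\mu_i}\,\big(\varphi_{d_i}(R_i/\mu_i)v_{ij}+\psi_{d_i}(R_i/\mu_i)v_{ij}'\big).$$

4. *Return* $\displaystyle\widehat B=\sum_i\Big(L_i+\frac1{s_i}\sum_jy_{ij}y_{ij}^T\Big)$.

> **Algorithm 1**
>
> 1. Collect the gradients at $x(0)$. Compute the $u_i$ as above with $P=I$ and $\ell=\ell_0$. Set $P_0=(\sum_iu_i)I$.
> 2. For $k=1,2,\dots$, let $\widehat B=\text{Stage}(P_{k-1},\ell_k)$ and
> $$P_k=P_{k-1}^{1/2}(\widehat B+\eta I)P_{k-1}^{1/2}.$$
> As soon as $\widehat B\succeq I/2$, set $K=P_k^{-1}$ and leave the loop.
> 3. In every later round, apply (3).

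The index $t$ counts all rounds, and $x(t)=x(0)$ until line 3 begins.

### A. Computational Complexity

In each round agent $i$ receives $n$ numbers, performs $O(n_in)$ operations and sends $n$ numbers. These are its costs in DGD. A sample $y_{ij}$ takes $d_i$ rounds, and $s_id_i\le3T$. Hence a stage takes at most $64\ell+4T$ rounds.

The server's matrix computations cost $O(mn^2)$ per round on average, plus $O(n^3)$ per stage. For comparison, the server in [1] adds $m$ matrices of size $n\times n$ per iteration. The polynomials $\varphi_d,\psi_d$ depend only on $d$.

### B. Convergence Analysis

As in [1], we require a unique solution.

**Assumption 1.** The matrix $H$ is non-singular.

The first two lemmas are standard in form. We prove them in the Appendix to fix the constants.

**Lemma 1.** *Let $y_j$ be finitely many independent centered Gaussian vectors in $\mathbb R^n$ with covariances $\Sigma_j$. Suppose that $\sum_j\Sigma_j\preceq I$ and $\operatorname{tr}\Sigma_j\le a$ for all $j$. Then, for $0<\epsilon\le2$,*
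$$\Pr\Big(\Big\|\sum_j(y_jy_j^T-\Sigma_j)\Big\|>\epsilon\Big)\le2n\,e^{-\epsilon^2/(16a)}.$$

**Lemma 2.** *Let $B\succeq0$ have trace at most $u$, and let $\Omega$ be an $n\times T$ standard Gaussian matrix. Then $0\preceq B\langle\Omega\rangle\preceq B$. With probability at least $1-2ne^{-\ell}$,*
$$\|B-B\langle\Omega\rangle\|\le64\ell u/T.$$

The next lemma controls the bias of the samples.

**Lemma 3.** *For even $d\ge2$, the polynomial $f_d$ is a sum of two squares of real polynomials of degree at most $d/2$. On $[0,1]$ it satisfies $0\le f_d(x)\le x$ and $x-f_d(x)\le d^{-2}$.*

These lemmas explain the cube root. Ignoring logarithms, an agent with $\tau_i\ge1$ needs $\tau_i$ samples, so it can afford degree $T/\tau_i$. After deflation its matrix has norm about $\tau_i/T$. Its bias is therefore about $(\tau_i/T)^3$, and the biases add over the agents.

**Proposition 1.** *Suppose that Assumption 1 holds, and let $J=\ln(10n\kappa)$. With probability at least $1-p$, lines 1 and 2 of Algorithm 1 end within*
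$$t_0=C\rho^{-2}\Lambda\,J\ln(2mnJ/p)$$
*rounds and return a matrix $K$ with $r(K)\le\rho/2$.*

When all leverages are small, it is cheaper to estimate the bias than to suppress it.

**Proposition 2.** *Suppose also that $\tau:=\max_i\tau_i\le1$. With the modified stage of Appendix E, Proposition 1 holds with $\Lambda$ replaced by $1+(m\tau^2)^{1/3}$.*

### C. Comparison with DGD

> **Theorem 1.** *Suppose that Assumption 1 holds. Let $\rho,p\in(0,1)$, let $x(0)$ be arbitrary, and let $J=\ln(10n\kappa)$. With probability at least $1-p$, Algorithm 1 satisfies*
> $$\|x(t)-x^*\|\le\rho^t\|x(0)-x^*\|\qquad\text{for all }t>t_{sw},$$
> *where*
> $$t_{sw}=C\,\frac{\ln(2/\rho)}{\rho^2}\,\Big(n+\sum_{i=1}^m\tau_i^3\Big)^{1/3}J\ln\frac{2mnJ}{p}.$$

For $\kappa>1$, any $\rho<\rho_{GD}$ gives the conclusion of [1, Theorem 1], now with an explicit switching time and equal work per agent. The single choice $\rho=1/4$ serves for all $\kappa\ge2$.

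The actual errors can also be compared. For every step-size, $H$ has a unit eigenvector $e$ such that the error of DGD is at least $\rho_{GD}^t|e^T(x(0)-x^*)|$. Suppose this inner product is non-zero, and take $\rho=\rho_{GD}/2$. On the event of Theorem 1, Algorithm 1 has the smaller error for all
$$t>\max\Big\{t_{sw},\ \log_2\frac{\|x(0)-x^*\|}{|e^T(x(0)-x^*)|}\Big\}.$$

## III. OPTIMALITY

A *$t$-round server* is any measurable, possibly randomized, rule that interacts with the agents for $t$ rounds and outputs a matrix $K\in\mathbb R^{n\times n}$. Its memory and computation are unrestricted.

In the hard instance, all agents share a small copy of one matrix. Each agent also has Gaussian rows of many different scales, which mask that copy. The following deterministic lemma limits how many directions can be cleared of the mask.

For integers $1\le a\le d$, define
$$y_{d,a}=\Big(d\sin\frac{(2a-1)\pi}{4d}\Big)^{-2},\qquad\text{so that}\qquad \frac1{4a^2}\le y_{d,a}\le\frac4{a^2}. \tag{5}$$

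**Lemma 4.** *Let $S\in\mathbb R^{t\times t}$ be strictly upper triangular, and let $F(z)=(I-zS)^{-1}$. Suppose that $\|F(y_{d,a})\|\le M$ for $a=1,\dots,d$. Let $V\in\mathbb R^{t\times j}$ have orthonormal columns. If $jd\ge t\log_2(32Md)$, then*
$$\sum_{a=1}^d\|F(y_{d,a})V\|_F^2\ge\frac{jd}{16}.$$

For the next two statements, fix $\kappa_0>1$ and $\varepsilon>0$, and put
$$\rho_0=\frac{\kappa_0-1}{\kappa_0+1},\qquad \ell=\ln(3mn).$$
If $I\preceq H\preceq\kappa_0I$, then the DGD choice $K=\frac{2}{1+\kappa_0}I$ has $r(K)\le\rho_0$ and requires no communication.

**Proposition 3.** *There is $c=c(\kappa_0,\varepsilon)>0$ with the following property. Let*
$$\Lambda_0=\Big(\frac{n^2}m\max\Big\{1,\frac nm\Big\}\Big)^{1/3},\qquad 1\le t\le c\Lambda_0/\ell^2.$$
*For every $t$-round server there is an instance with $I\preceq H\preceq\kappa_0I$ and $\max_i\tau_i\le2n/m$ on which $r(K)\ge\rho_0-\varepsilon$ with probability at least $1/3$.*

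> **Theorem 2.** *There is $c=c(\kappa_0,\varepsilon)>0$ with the following property. Let $w_1,\dots,w_m\ge0$ sum to $n$, and let*
> $$1\le t\le\frac c{\ell^3}\Big(\sum_{i=1}^m w_i^3\Big)^{1/3}.$$
> *For every $t$-round server there is an instance with $I\preceq H\preceq\kappa_0I$ and $\tau_i\le3w_i$ for all $i$ on which $r(K)\ge\rho_0-\varepsilon$ with probability at least $1/3$.*

If $m\le n$, then $\sum_iw_i^3\ge n^3/m^2\ge n$. Every instance with $\tau_i\le3w_i$ then has $\Lambda^3\le28\sum_iw_i^3$. So Proposition 1 and Theorem 2 match up to logarithms for every profile. Table I lists the balanced case.

**Table I.** Rounds for pre-conditioning balanced data, up to logarithmic factors.

| | $m\le n$ | $n\le m\le n^2$ |
|---|---|---|
| One iteration of [1], [2] | $n$ | $n$ |
| Propositions 1 and 2 | $n/m^{2/3}$ | $(n^2/m)^{1/3}$ |
| Lower bound (Proposition 3) | $n/m^{2/3}$ | $(n^2/m)^{1/3}$ |

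## IV. SUMMARY

Iterative pre-conditioning can be carried out with the agents doing exactly what they do in DGD. For $m\le n$, the number of rounds it needs is the 3-norm of the agents' leverages, up to logarithms. After that many rounds, any fixed linear rate is available.

The lower bounds concern the construction of a pre-conditioner. They do not exclude a faster method that solves one system without producing a good pre-conditioner. We have not analysed rounding errors, and we report no experiments.

## APPENDIX

### A. Proof of Lemma 1

Let $y\sim N(0,\Sigma)$ with $\operatorname{tr}\Sigma\le a$. For every $x$ and $k\ge1$, the inequalities of Hölder and Minkowski give
$$\mathbb E\,\|y\|^{2k-2}(x^Ty)^2\le(2k-1)!!\,a^{k-1}x^T\Sigma x.$$
Hence $\mathbb E(yy^T)^k\preceq k!(2a)^{k-1}\Sigma$. For $|\theta|\le1/(4a)$, summing the exponential series yields
$$\log\mathbb Ee^{\theta yy^T}\preceq\mathbb Ee^{\theta yy^T}-I\preceq(\theta+4a\theta^2)\Sigma.$$

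Independent symmetric random matrices satisfy $\mathbb E\operatorname{tr}\exp\sum_j X_j\le\operatorname{tr}\exp\sum_j\log\mathbb Ee^{X_j}$ [18, Lemma 3.4]. Apply this to the matrices $\theta y_jy_j^T$ and the constant matrix $-\theta\sum_j\Sigma_j$. We obtain
$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_j(y_jy_j^T-\Sigma_j)\Big)\le ne^{4a\theta^2}.$$
Markov's inequality with $\theta=\pm\epsilon/(8a)$ finishes the proof. ∎

### B. Proof of Lemma 2

We may assume $u>0$. Let $\Pi$ be the orthogonal projector onto the range of $B^{1/2}\Omega$. Then $B\langle\Omega\rangle=B^{1/2}\Pi B^{1/2}$, which proves the first claim.

Put $\mu=64\ell u/T$. Apply Lemma 1 to the columns of $T^{-1/2}(B+\mu I)^{-1/2}B^{1/2}\Omega$, with $a=1/(64\ell)$ and $\epsilon=1/2$. With probability at least $1-2ne^{-\ell}$,
$$T^{-1}B^{1/2}\Omega\Omega^TB^{1/2}\succeq B-\tfrac12(B+\mu I).$$
Every unit vector $x$ with $\Pi x=0$ then has $x^TBx\le\mu$. Thus
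$$\|B^{1/2}(I-\Pi)B^{1/2}\|=\|(I-\Pi)B(I-\Pi)\|\le\mu.\qquad∎$$

### C. Proof of Lemma 3

For $x=\sin^2\vartheta$ we have $x-f_d(x)=\sin^2(d\vartheta)/d^2$. This lies between $0$ and $\min\{x,d^{-2}\}$, which proves the inequalities.

For $x<0$, convexity of $\mathcal T_d$ on $[1,\infty)$ gives $\mathcal T_d(1-2x)\ge1-2d^2x$, so $f_d(x)\ge0$. For $x>1$, we have $\mathcal T_d(1-2x)\ge1$ because $d$ is even, so $f_d(x)\ge x$.

Thus $f_d\ge0$ on $\mathbb R$. Pairing its roots gives $f_d=|q|^2$ on $\mathbb R$ for a complex polynomial $q$ of degree $d/2$. Take the real and imaginary parts of $q$. ∎

### D. Proof of Proposition 1

*One stage.* Suppose $P\succeq H$. Then $B:=\sum_iB_i\preceq I$ and $\operatorname{tr}B_i\le\tau_i$.

If $B_i=0$, then $u_i=0$. Otherwise, diagonalizing $B_i$ writes $u_i/(2\operatorname{tr}B_i)$ as a sum of squares of independent scalar Gaussians. Their variances sum to one and are at most $1/(64\ell)$. By Lemma 1 in dimension one, except with probability $2me^{-\ell}$,
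$$\operatorname{tr}B_i\le u_i\le3\operatorname{tr}B_i\quad\text{for all }i. \tag{6}$$
By Lemma 2, except with further probability $2mne^{-\ell}$, we have $\|R_i\|\le\mu_i$ for all $i$.

Condition on such outcomes of steps 1 and 2. The covariance of $y_{ij}$ is $\Sigma_i=\mu_if_{d_i}(R_i/\mu_i)$. Lemma 3 gives $0\preceq\Sigma_i\preceq R_i\preceq B_i$. Since $d_i\ge T/s_i$, Lemma 3 and (4) also give
$$\Big\|\sum_i(R_i-\Sigma_i)\Big\|\le\sum_i\frac{\mu_i}{d_i^2}\le\frac{64\ell}{T^3}\sum_iu_is_i^2\le\frac\eta2.$$

Apply Lemma 1 to the vectors $y_{ij}/\sqrt{s_i}$, with $a=\eta^2/(64\ell)$. The sampling error is at most $\eta/2$, except with probability $2ne^{-\ell}$. Hence
$$\|\widehat B-B\|\le\eta. \tag{7}$$

By (6), $s_i\le1+192\ell\tau_i/\eta^2$, so $\sum_iu_is_i^2\le C\ell^2\eta^{-4}\Lambda^3$. Since $\Lambda\ge\max\{1,\max_i\tau_i\}$, the stage takes at most $C\ell\eta^{-2}\Lambda$ rounds. Its total failure probability is less than $10mne^{-\ell}$.

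*All stages.* The proof of (6) does not use $P\succeq H$. So line 1 gives $H\preceq P_0\preceq3n\kappa H$, except with probability $2me^{-\ell_0}$. If $P_{k-1}\succeq H$ and stage $k$ succeeds, then (7) gives
$$H\preceq P_k\preceq H+2\eta P_{k-1}. \tag{8}$$
The probability that any failure occurs is at most $\sum_{k\ge0}10mne^{-\ell_k}<p$. Assume that none occurs.

Since $\eta\le1/12$, iterating (8) gives
$$P_k\preceq\big(\tfrac65+3n\kappa\,6^{-k}\big)H.$$
For $k\ge\log_6(10n\kappa)$, the right side is at most $\frac32H$. The next stage then has $\widehat B\succeq(\frac23-\eta)I\succeq I/2$. So the loop ends within $CJ$ stages, each with $\ell_k\le C\ln(2mnJ/p)$. This proves the bound on the rounds.

At the last stage, $B\succeq(\frac12-\eta)I\succeq I/3$, that is, $P_{k-1}\preceq3H$. By (8), $H\preceq P_k\preceq(1+6\eta)H$. Therefore $r(P_k^{-1})\le6\eta=\rho/2$. ∎

### E. Proof of Proposition 2

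Modify the stage as follows. After measuring, replace every $u_i$ by $u=\max\{n/m,u_1,\dots,u_m\}$. On the event (6), $u\le3\tau$. Put $s=\lceil64\ell u/\eta^2\rceil$ and replace (4) by
$$T\ge s,\qquad T^3\ge2^{14}\ell^2mu^2s/\eta^2.$$
The parameters $\mu$ and $d$ are now common to all agents. Run steps 2 and 3 as before.

Let $\theta=\mu/d^2\le64\ell us^2/T^3$ and $E_i=R_i-\mu f_d(R_i/\mu)$. When $\|R_i\|\le\mu$, Lemma 3 gives $E_i^2\preceq\theta R_i$. Define
$$\alpha=(m/\theta)^{1/4},\qquad M=4\sqrt{m\theta},\qquad Z_i^\pm=\alpha E_i\pm\alpha^{-1}I.$$
Then
$$4E_i=(Z_i^+)^2-(Z_i^-)^2,\qquad (Z_i^\pm)^2\preceq\tfrac M2(R_i+I/m).$$
In particular, $\sum_i(Z_i^\pm)^2\preceq MI$ and $\operatorname{tr}(Z_i^\pm)^2\le Mu$.

For each agent and each sign, draw $s$ samples $Z_i^\pm v$, at a cost of $d$ rounds each. Let $\widehat Z^\pm$ be the sum over the agents of the averaged outer products. Add $(\widehat Z^+-\widehat Z^-)/4$ to $\widehat B$.

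Apply Lemma 1 to the vectors $Z_i^\pm v/\sqrt{sM}$, with $a=u/s$ and $\epsilon=4\sqrt{\ell u/s}\le\eta/2$. Except with probability $4ne^{-\ell}$, the added term differs from $\sum_iE_i$ in norm by at most
$$2M\sqrt{\ell u/s}\le64\ell u\sqrt{ms/T^3}\le\eta/2.$$
The sampling error of step 3 is still at most $\eta/2$. So (7) holds, with failure probability at most $10mne^{-\ell}$.

Since $s\le C\ell/\eta^2$, the stage takes at most
$$64\ell+10T\le C\ell\eta^{-2}\big(1+(m\tau^2)^{1/3}\big)$$
rounds. The rest of Appendix D is unchanged. The server aborts if some $P_k$ is not positive definite, which can happen only after a failure. ∎

### F. Proof of Theorem 1

On the event of Proposition 1, each step (3) multiplies $\|A(x-x^*)\|$ by at most $\rho/2$. For $t\ge t_0$, therefore,
$$\|x(t)-x^*\|\le\sqrt\kappa\,(\rho/2)^{t-t_0}\|x(0)-x^*\|.$$
The factor on the right is at most $\rho^t$ once $t\ge t_0\log_2(2/\rho)+\frac12\log_2\kappa$. ∎

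### G. Proof of Lemma 4

Write $y_a=y_{d,a}$. All eigenvalues of $F(y_a)$ equal one, so $M\ge1$. Put $\epsilon=1/(4M)$, and let $\mathcal C_a$ be the complex circle $|z-y_a|=\epsilon y_a$.

*Step 1: a polynomial of low degree.* Let $q(z)=\det(V^TF(z)V)$. Complete $V$ to an orthogonal matrix $[V,V_\perp]$. Since $\det(I-zS)=1$, Jacobi's identity for the minors of an inverse gives
$$q(z)=\det\big(V_\perp^T(I-zS)V_\perp\big).$$
So $q(0)=1$ and $\deg q\le t$. Write $q(z)=\prod_{l=1}^t(1-z\zeta_l)$, where some $\zeta_l$ may vanish.

*Step 2: an upper bound on the circles.* We have
$$F(z)=\big[I+(1-z/y_a)(F(y_a)-I)\big]^{-1}F(y_a).$$
On $\mathcal C_a$ the first factor has norm at most $2$. The arithmetic–geometric mean inequality for singular values then gives
$$|q(z)|\le\big(4\|F(y_a)V\|_F^2/j\big)^{j/2},\qquad z\in\mathcal C_a. \tag{9}$$

*Step 3: a lower bound for each root.* We claim that every $\zeta\in\mathbb C$ satisfies
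$$\prod_{a=1}^d\max\{|1-y_a\zeta|,\ \epsilon y_a|\zeta|\}\ge\frac\epsilon{8d}. \tag{10}$$
Let $\vartheta_a=(2a-1)\pi/(4d)$, $x_a=\sin^2\vartheta_a$ and $x=\zeta/d^2$. Then $y_a\zeta=x/x_a$, and
$$\prod_a(1-x/x_a)=\mathcal T_d(1-2x).$$

First suppose $x=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$. Choose $a'$ with $|\vartheta-\vartheta_{a'}|\le\pi/(4d)$. Then
$$|\mathcal T_d(1-2x)|=|\sin(2d(\vartheta-\vartheta_{a'}))|\ge d|\vartheta-\vartheta_{a'}|\ge d|x-x_{a'}|.$$
Consequently, using continuity when $x=x_{a'}$,
$$\prod_{a\ne a'}|1-x/x_a|\ge d\,x_{a'}\ge\frac1{4d}.$$

For general complex $x$, use the index $a'$ of the nearest point of $[0,1]$. The same bound holds, because projection onto $[0,1]$ does not increase any $|x-x_a|$. Finally, the factor with index $a'$ in (10) is always at least $\epsilon/2$. This proves (10).

*Step 4: comparison.* By Jensen's formula, the mean of $\ln|1-z\zeta|$ over $\mathcal C_a$ is the logarithm of the $a$-th factor in (10). Sum over $a$ and over the $\zeta_l$, and use (9):
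$$\frac j2\sum_{a=1}^d\ln\frac{4\|F(y_a)V\|_F^2}{j}\ge-t\ln(32Md)\ge-jd\ln2.$$
So the numbers $4\|F(y_a)V\|_F^2/j$ have geometric mean at least $1/4$. Their arithmetic mean is at least as large. ∎

### H. Proof of Proposition 3

We use three standard facts.

- **(F1)** Let $G$ be an $h\times k$ standard Gaussian matrix, $U$ a fixed matrix, and $s>0$. Each of the bounds $\sigma_{\min}(G)\ge\sqrt h-\sqrt k-s$ and $\|UG\|\le\|U\|_F+(\sqrt k+s)\|U\|$ fails with probability at most $e^{-s^2/2}$ [19], [20, Section 10].

- **(F2)** Let $Z$ be a standard Gaussian element of the symmetric $n\times n$ matrices with the Frobenius inner product, and let $X=\sqrt{2/n}\,Z$. For each $\varepsilon_1\in(0,1)$ there is $\phi>0$ such that the following holds with probability tending to one as $n\to\infty$. We have $\|X\|\le2+\varepsilon_1$, and both $X$ and $-X$ have at least $\lceil\phi n\rceil$ eigenvalues above $2-\varepsilon_1$. This follows from Wigner's semicircle law and the norm bound in [19].

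- **(F3)** Suppose affine functions of a Gaussian vector are observed successively, each chosen from the earlier observations. The conditional law is the Gaussian law conditioned on the resulting equations, with their coefficients treated as fixed. This follows by induction on the observations.

We choose small constants in the order $\varepsilon_1,\varepsilon_2,c$. Each depends only on $\kappa_0,\varepsilon$ and the earlier ones.

Put $h=\lceil\Lambda_0\rceil$. The hypothesis on $t$ implies
$$h\ge t,\qquad \Lambda_0\ge\ell^2/c,\qquad n/m\le\Lambda_0\le n/\sqrt m. \tag{11}$$
In particular $t<n$, and a small $c$ forces $n$ to be large.

**Step 1: the random instance.** With $X$ as in (F2), let
$$W=\frac{\kappa_0+1}2I+\beta X,\qquad \beta=\frac{\kappa_0-1}{4+4\varepsilon_1}.$$

Let $D$ be a diagonal matrix with one block for each pair $(d,a)$, where $d\le n$ is a power of two and $1\le a\le d$. That block equals $\nu y_{d,a}I$ and has size
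$$h_{d,a}=16h\lceil a^2/d\rceil.$$
Choose $\nu$ so that $\operatorname{tr}D=\varepsilon_2/m$. There are at most $2n$ blocks. By (5), $\sum_ah_{d,a}y_{d,a}\le192h$ for each $d$, and
$$\nu\ge\frac{\varepsilon_2}{Cmh\ell},\qquad h_{d,a}y_{d,a}^2\ge\frac h{d^3},\qquad \|D\|\le\frac{\operatorname{tr}D}{16h}\le\frac{\varepsilon_2}{16n}. \tag{12}$$

Let $G_1,\dots,G_m$ be standard Gaussian matrices with $n$ columns, independent of each other and of $X$. Set
$$H_i=W/m+N_i,\qquad N_i=G_i^TDG_i.$$

Apply (F1), with $s=\sqrt n$, to the stack of the matrices $D^{1/2}G_i$. This gives $\|\sum_iN_i\|\le3\varepsilon_2$, except with probability $e^{-n/2}$. Lemma 1 in dimension one gives $\operatorname{tr}N_i\le2\varepsilon_2n/m$ for all $i$, except with probability $2me^{-nh}$.

Call the draw *valid* if these bounds hold and $\|X\|\le2+\varepsilon_1$. For small $c$, this has probability at least $0.97$. Take $\varepsilon_2\le\min\{1/2,\beta\varepsilon_1/3\}$. A valid draw then satisfies
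$$I\preceq W\preceq H\preceq\kappa_0I,\qquad \tau_i\le n/m+\operatorname{tr}N_i\le2n/m.$$
It is an instance of (1) with $A^i=H_i^{1/2}$ and $b^i=0$.

We fix the server's random seed and analyse it under the unconditioned law. It receives products with the $H_i$, and its rule is extended arbitrarily to invalid draws.

We may assume that its queries $q_{i1},\dots,q_{it}$ to agent $i$ are orthonormal, since products on the span of earlier queries are already known. We also reveal $G_iq_{ik}$ just before each answer $H_iq_{ik}$. Given the earlier observations, each observation is then affine in $(X,G_1,\dots,G_m)$, so (F3) applies. Write
$$Q_i=[q_{i1},\dots,q_{it}],\qquad \Gamma_i=G_iQ_i,\qquad Y_i=D\Gamma_i.$$
Let $\sigma_{i1}\le\dots\le\sigma_{it}$ be the singular values of $Y_i$.

**Step 2: few singular values of $Y_i$ are small.** Fix $i$ and drop it from the notation. Condition on $X$ and on the other agents' matrices.

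Before round $k$, the information about $G$ consists of $Gq_l$ and $G^T(DGq_l)$ for $l<k$. Let $\Pi_k$ project onto the span of the vectors $DGq_l$, $l<k$. Since $q_k$ is orthogonal to the earlier queries, (F3) shows that $(I-\Pi_k)Gq_k$ has conditional law $N(0,I-\Pi_k)$.

Using auxiliary independent standard Gaussian vectors $\xi_k'$, define
$$\xi_k=(I-\Pi_k)Gq_k+\Pi_k\xi_k'.$$
Then $\Xi=[\xi_1,\dots,\xi_t]$ is a standard Gaussian matrix, and $Gq_k-\xi_k$ lies in the range of $\Pi_k$. So there is a strictly upper triangular $S$ such that
$$\Gamma=\Xi+\nu^{-1}D\Gamma S.$$
With $F(z)=(I-zS)^{-1}$, the rows of block $(d,a)$ read
$$\Gamma_{d,a}=\Xi_{d,a}F(y_{d,a}). \tag{13}$$

By (F1), except with probability $4mne^{-h/2}$, all blocks of all agents satisfy
$$\sigma_{\min}(\Xi_{d,a})\ge\tfrac12\sqrt{h_{d,a}},\qquad \|G_{d,a}\|\le2\sqrt{h_{d,a}}+\sqrt n.$$
By (11), the exceptional probability is at most $\varepsilon_2$ for small $c$. Outside it, (13) and $\|\Gamma_{d,a}\|\le\|G_{d,a}\|$ give $\|F(y_{d,a})\|\le5n$.

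Fix $j\le t$ and put $L=\log_2(160n^2)$. Choose a power of two $d$ in $[Lt/j,\,2Lt/j]$. For small $c$ we have $d\le n$, so Lemma 4 applies with $M=5n$. Let $V$ consist of the right singular vectors of $Y$ for its $j$ smallest singular values. By (12), (13) and Lemma 4,
$$j\sigma_j^2\ge\|YV\|_F^2\ge\sum_{a=1}^d\frac{\nu^2y_{d,a}^2h_{d,a}}4\|F(y_{d,a})V\|_F^2\ge\frac{j\nu^2h}{64d^2}.$$
Thus, with probability at least $1-\varepsilon_2$,
$$\frac1{m^2\sigma_{ij}^2}\le\frac{C\ell^4ht^2}{\varepsilon_2^2\,j^2}\qquad\text{for all }i,j. \tag{14}$$

**Step 3: the observations leave most of the variance of $X$.** Given all observations, $Z=\sqrt{n/2}\,X$ is Gaussian. Denote its mean by $\bar Z$ and its covariance operator by $\Sigma\preceq I$. We bound $\Delta=\operatorname{tr}(I-\Sigma)$.

By (F3), we may compute $\Sigma$ by treating $Q_i,Y_i$ as fixed and conditioning on the linear statistics
$$G_iQ_i\qquad\text{and}\qquad O_i:=G_i^TY_i+\frac\beta mXQ_i.$$
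These are equivalent to $G_iQ_i$, $Q_i^TXQ_i$ and $(I-Q_iQ_i^T)O_i$. The matrices $G_iQ_i$ are jointly independent of $X$ and the other two families, so they can be dropped. Hence $\Sigma$ dominates the conditional covariance given all $Q_i^TXQ_i$ and all $O_i$.

Multiplying $O_i$ by the right singular vectors of $Y_i$ gives the vectors
$$\frac\beta mXq_{ij}'+\sigma_{ij}e_{ij}.$$
Here the $q'_{ij}$ are unit vectors, and the $e_{ij}$ are independent standard Gaussian vectors, independent of $X$. Put $j_0=\lceil\varepsilon_2n/m\rceil$. For $j<j_0$, reveal $Xq_{ij}'$ exactly, which can only decrease the covariance.

The noisy observations with $j\ge j_0$, taken alone, give covariance $(I+\mathcal J)^{-1}\succeq I-\mathcal J$. Their precision operator $\mathcal J$ satisfies
$$\operatorname{tr}\mathcal J=\sum_i\sum_{j\ge j_0}\frac{\beta^2\,\mathbb E\|Xq_{ij}'\|^2}{m^2\sigma_{ij}^2}\le\sum_i\sum_{j\ge j_0}\frac{2\beta^2}{m^2\sigma_{ij}^2},$$
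where the expectation is under the prior with $q_{ij}'$ fixed.

Each exact scalar observation then subtracts a positive semi-definite operator of rank at most one and norm at most one. There are at most $mt^2+mn(j_0-1)$ such observations. On the event (14), therefore,
$$\Delta\le mt^2+mn(j_0-1)+\frac{C\beta^2m\ell^4ht^2}{\varepsilon_2^2j_0}\le\Big(c^2+\varepsilon_2+\frac{C\beta^2c^2}{\varepsilon_2^3}\Big)n^2.$$
The last step uses (11), $\ell^4ht^2\le2c^2\Lambda_0^3$ and $j_0\ge\varepsilon_2\max\{1,n/m\}$. Since $\Delta\le n^2$ always, a small $c$ gives $\mathbb E\Delta\le3\varepsilon_2n^2$.

On an enlarged probability space, write $Z=\bar Z+\Sigma^{1/2}Z'$, where $Z'$ is standard Gaussian and independent of the observations. The law of total variance gives $\mathbb E\|\bar Z\|_F^2=\mathbb E\Delta$. Also $(I-\Sigma^{1/2})^2\preceq I-\Sigma$. So $X'=\sqrt{2/n}\,Z'$ is independent of $K$ and satisfies
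$$\mathbb E\|X-X'\|_F^2\le\frac4n\mathbb E\Delta\le12\varepsilon_2n. \tag{15}$$

**Step 4: the output does not improve the rate.** Let $k=\lceil\phi n\rceil$. Let $\Pi_+$ and $\Pi_-$ project onto the top $k$ and bottom $k$ eigenvectors of $X'$. Replacing $X'$ by $-X'$ preserves its law and exchanges these projectors. Since $X'$ is independent of $K$, with probability at least $1/2$,
$$\operatorname{tr}(\Pi_-K)\le\operatorname{tr}(\Pi_+K). \tag{16}$$

Put $a_\pm=\operatorname{tr}(\Pi_\pm H^{-1})/k$. On a valid draw,
$$H^{-1}-K=H^{-1/2}(I-H^{1/2}KH^{1/2})H^{-1/2},$$
so $|a_\pm-\operatorname{tr}(\Pi_\pm K)/k|\le r(K)a_\pm$. Together with (16), this gives
$$r(K)\ge\frac{a_--a_+}{a_-+a_+}. \tag{17}$$

By (15) and Markov's inequality, the following hold together with probability at least $0.9$: the draw is valid, $X'$ satisfies the conclusions of (F2), and $\|X-X'\|_F^2\le1200\varepsilon_2n$.

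On this event, let $W'=\frac{\kappa_0+1}2I+\beta X'$. Both $H$ and $W'$ dominate $I$, so
$$\|H^{-1}-W'^{-1}\|_F\le\|H-W'\|_F\le(35\beta+3)\sqrt{\varepsilon_2n}.$$
The bottom $k$ eigenvalues of $W'$ are at most $1+3\beta\varepsilon_1$, and the top $k$ are at least $\kappa_0-3\beta\varepsilon_1$. With $\varepsilon_3=(35\beta+3)\sqrt{\varepsilon_2/\phi}$, it follows that
$$a_-\ge\frac1{1+3\beta\varepsilon_1}-\varepsilon_3,\qquad a_+\le\frac1{\kappa_0-3\beta\varepsilon_1}+\varepsilon_3.$$
Choose $\varepsilon_1$, and then $\varepsilon_2$, so small that the right side of (17) is at least $\rho_0-\varepsilon$.

So, for every seed, with probability at least $0.4$ the draw is valid and $r(K)\ge\rho_0-\varepsilon$. Averaging over the seed shows that some fixed valid instance has this property with probability at least $1/3$. ∎

### I. Proof of Theorem 2

Order the agents so that $w_1\ge\dots\ge w_m$. Let $m'$ be an index $k$ that maximizes $kw_k^3$. Then
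$$\sum_iw_i^3\le m'w_{m'}^3\sum_{i=1}^m\frac1i\le\ell\,m'w_{m'}^3.$$
For $c\le1$, the hypothesis on $t$ implies $m'w_{m'}\ge1$. Put $n'=\lfloor m'w_{m'}\rfloor$, so that $m'w_{m'}/2\le n'\le n$. The quantity $\Lambda_0$ for $m'$ agents in dimension $n'$ satisfies
$$\Lambda_0\ge\frac{n'}{(m')^{2/3}}\ge\frac{(\sum_iw_i^3)^{1/3}}{2\ell^{1/3}}.$$
For small $c$, Proposition 3 therefore applies to $(m',n',t)$.

Given local matrices $H_1',\dots,H_{m'}'$ in dimension $n'$, put $H_i'=0$ for $i>m'$ and define
$$H_i=\operatorname{diag}\Big(H_i',\ \frac{w_i}nI_{n-n'}\Big),\qquad A^i=H_i^{1/2},\qquad b^i=0.$$
Then $H=\operatorname{diag}(H',I)$, where $H'=\sum_iH_i'$.

One round on this instance can be simulated by one round on the smaller instance. A $t$-round server for the large instance thus yields one for the small instance, which outputs the leading $n'\times n'$ block $K'$ of $K$. Since $H$ is block diagonal, $r(K)\ge r(K')$, where $r(K')$ is computed for $H'$.

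Take the instance that Proposition 3 provides for this server. Its extension satisfies $I\preceq H\preceq\kappa_0I$. Its leverages are at most $2n'/m'+w_i\le3w_i$ for $i\le m'$, and at most $w_i$ otherwise. On it, $r(K)\ge\rho_0-\varepsilon$ with probability at least $1/3$. ∎
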